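# Push-sum via State Decomposition with Unrestricted Weights: 3/2 Is the Critical Moment Order for Averaging on All Digraphs

Claude

*Autonomous unpublished manuscript*

***Abstract*—The state-decomposition push-sum algorithm of Chen et al. draws coupling weights of arbitrary sign at its first iteration, for privacy, and positive weights afterwards, for convergence. We ask what happens when the weights stay unrestricted forever. They are drawn independently across nodes and iterations, from fixed laws with regular densities. If the normalized Gaussian rule of the first iteration is kept, then on every strongly connected digraph the nodes agree exponentially fast on a value that is almost surely not the average. In contrast, positive mean weights and an explicit local bound on a moment of order $s\in(3/2,2]$ give exact average consensus on every strongly connected digraph, whatever its size or imbalance. The order $3/2$ is critical. If uniform weights receive independent symmetric perturbations with an infinite moment of order $3/2$, however small their scale, then the nodes agree on a wrong value on some digraph with in- and out-degrees at most two. The positive result rests on an inequality valid for all finite Markov chains. Finally, with probability one, unrestricted weights give infinite-diameter privacy at every finite time without any topological condition.**

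## I. INTRODUCTION

Push-sum [1] is the standard way to average over a directed network, but its first messages disclose the initial values. Wang [2] protected these values on undirected graphs by splitting each state into an exchanged part and a hidden part. Chen et al. [3] carried this idea over to push-sum. Their nodes use normalized Gaussian weights at iteration $0$ and positive weights from iteration $1$ on. The schemes of Gao and Wang [4] and Cheng et al. [5] also have an unrestricted phase followed by a positive one.

The return to positive weights has a cost. Privacy in [3] means that the initial values consistent with the adversary's observations form a set of infinite diameter, and it requires a legitimate neighbour. We will see that this requirement is due to the positive weights. It is therefore natural to ask whether the second phase can be dropped.

Existing convergence results do not answer this question. Gerencsér and Gerencsér [6] determined the rate of random ratio consensus through Lyapunov exponents, and Gerencsér and Kornyik [7] gave bounds for Markovian push-sum. Both works concern nonnegative weights. Shi et al. [8] studied randomized consensus with repulsive links. Li et al. [9] and Zong et al. [10] obtained consensus conditions for undirected networks with multiplicative Gaussian noise. The second-moment method, used for smoothing processes in [11] and for push-sum in [12], needs finite variance. Three difficulties remain:

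1. **Signed weights:** Coefficients of ergodicity no longer contract, and the denominators of the estimates can approach zero.
2. **Heavy tails:** Normalized Gaussian weights are Cauchy variables, so they do not even have a mean.
3. **Unknown digraphs:** A node must choose its weight law without knowing the network, whose mixing time and imbalance can be exponential in its size.

Under the independence and density conditions of Assumption 2, the contributions of this paper are the following:

1. We give a local moment condition of order $s\in(3/2,2]$ which, for positive mean weights, guarantees exact average consensus on every strongly connected digraph (**Theorem 2**). To our knowledge, no earlier guarantee for push-sum allows signed weights of infinite variance at all iterations.
2. We show that exponential growth of the states produces agreement on a wrong value (**Theorem 1**). This happens on every strongly connected digraph for normalized Gaussian weights (**Theorem 3**). It happens on some digraph for additive symmetric perturbations of any scale whose moment of order $3/2$ is infinite (**Theorem 4**). Laws with a finite moment of order $3/2$ and no higher one are left open.
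3. We prove that, with probability one, every node has infinite-diameter privacy at every finite time, even against all other nodes together (**Theorem 5**). As in [3], this guarantee is set-theoretic and not statistical.

*Notations:* $\mathbf e_a$ is a coordinate vector, $\operatorname{osc}(\ell)=\max_a\ell_a-\min_a\ell_a$, and $u_+=\max(u,0)$. A vector $\ell$ is nonconstant if $\operatorname{osc}(\ell)>0$. We write "a.s." for "almost surely".

## II. PRELIMINARIES

### A. Network Model

The network is a digraph $G=(\mathcal V,\mathcal E)$ without self-loops. Node $j$ has out-neighbour set $N_j^{out}$ and initial value $x_j(0)$. The average of the initial values is $\bar x$.

**Assumption 1:** $G$ is strongly connected and has $N\ge2$ nodes.

Following [3], attach a virtual node $j^\beta$ to each actual node $j$, and put
$$S_j=N_j^{out}\cup\{j,j^\beta\},\qquad n_j=|S_j|\ge3 .$$
The augmented digraph $G'$ has $2N$ nodes. Its edges are $j\to a$ for $a\in S_j$, and $j^\beta\to j$.

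### B. Privacy Leakage

An honest-but-curious node follows the protocol and records its own states, its own weights and its received messages. A coalition $\mathcal A$ pools these records.

**Definition 1** ([3]): Let $\Delta_i(K)$ be the set of values of $x_i(0)$ for which some admissible execution reproduces the records of $\mathcal A$ through iteration $K$. Node $i$ has *infinite-diameter privacy* in an execution if $\Delta_i(K)$ is unbounded for every $K$.

### C. Products of Random Matrices

Let $A_0,A_1,\dots$ be i.i.d. invertible matrices with $\mathbb E\log^+\|A_0^{\pm1}\|<\infty$ and Lyapunov exponents $\gamma_1\ge\gamma_2\ge\cdots$. Then $k^{-1}\log\|A_{k-1}\cdots A_0\|\to\gamma_1$ a.s. and in mean. The top exponent on the second exterior power is $\gamma_1+\gamma_2$. We use three further facts.

- **(F1)** [13] A.s., all vectors outside a proper subspace, determined by $(A_k)$, grow at exactly the exponential rate $\gamma_1$. Vectors in that subspace have smaller rates.
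- **(F2)** [14, Lemma 3.6] If a deterministic subspace is invariant, then $\gamma_1$ is the larger of the top exponents on that subspace and on the quotient.
- **(F3)** [15, Part A, Theorem III.6.1] Suppose that the support of $A_0$ preserves no finite union of nonzero proper subspaces. Suppose also that normalized products of matrices in the support accumulate at a matrix of rank one. Then $\gamma_1>\gamma_2$.

## III. PRIVACY-PRESERVING ALGORITHM WITH UNRESTRICTED WEIGHTS

### A. Single-phase Push-sum Algorithm

The initialization and update below are those of [3]. Only the weight generation differs.

---

**Algorithm 1: State-decomposition push-sum with unrestricted weights**

**Initialization:** Node $i$ draws $x^\alpha_{i,1}(0)$ uniformly from $(-M,M)$. It sets $x^\beta_{i,1}(0)=2x_i(0)-x^\alpha_{i,1}(0)$, $x^\alpha_{i,2}(0)=0$ and $x^\beta_{i,2}(0)=2$.

**Weight generation:** At every $k\ge0$, node $j$ draws a real vector $\mathbf p_j(k)=(p_{aj}(k))_{a\in S_j}$ with sum one. Write $\alpha_j(k)=p_{j^\beta j}(k)$.

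**State update:** For $l=1,2$, node $j$ sends $p_{ij}(k)x^\alpha_{j,l}(k)$ to each out-neighbour $i$. Node $i$ computes
$$x^\alpha_{i,l}(k+1)=\sum_{j:\,i\in S_j}p_{ij}(k)x^\alpha_{j,l}(k)+x^\beta_{i,l}(k),\qquad x^\beta_{i,l}(k+1)=\alpha_i(k)x^\alpha_{i,l}(k).$$
Its estimate is $\hat x_i(k+1)=x^\alpha_{i,1}(k+1)/x^\alpha_{i,2}(k+1)$.

---

**Assumption 2:** The vectors $\mathbf p_j(k)$ are mutually independent and independent of the initial substates. Their laws do not depend on $k$. Moreover:

1. $\mathbf p_j$ has an everywhere positive density on the hyperplane $\sum_ap_a=1$, and $\mathbb E\log^+\|\mathbf p_j\|<\infty$.
2. There is $D$ such that, for every $j$ and every nonconstant $\ell\in\mathbb R^{S_j}$, the density of $\ell^\top\mathbf p_j$ is at most $D/\operatorname{osc}(\ell)$.

Two rules satisfying this assumption are of particular interest.

**Rule (G).** Let $p_{aj}=g_a/\sum_{b\in S_j}g_b$, where the $g_a$ are i.i.d. centred Gaussians. This is the rule of [3] at $k=0$. Let $\bar\ell$ and $\operatorname{sd}(\ell)$ be the mean and standard deviation of $\ell$ under the uniform law on $S_j$. Since $\sum_a(\ell_a-\bar\ell)g_a$ and $\sum_ag_a$ are independent,
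$$\ell^\top\mathbf p_j\ \text{ is Cauchy with location }\bar\ell\text{ and scale }\operatorname{sd}(\ell).\tag{1}$$

**Rule (A).** Fix $\sigma>0$ and a symmetric variable $\xi$ with a bounded, everywhere positive density and $\mathbb E\log^+|\xi|<\infty$. With independent copies $\xi_{aj}$, let
$$p_{aj}=\frac1{n_j}+\frac{\sigma}{n_j^2}\,\xi_{aj}\quad(a\ne j),\qquad p_{jj}=1-\sum_{a\ne j}p_{aj}.$$

### B. Convergence Analysis

Stacking the substates gives
$$\mathbf x_l(k+1)=\hat P(k)\mathbf x_l(k),\qquad \hat P(k)=\begin{bmatrix}P(k)&I\\ \Lambda(k)&0\end{bmatrix},$$
where $P(k)=[p_{ij}(k)]$ and $\Lambda(k)=\operatorname{diag}(\alpha_j(k))$. We have $|\det\hat P|=\prod_j|\alpha_j|$. Hence Assumption 2 and Cramer's rule give $\mathbb E\log^+\|\hat P^{\pm1}\|<\infty$.

Put $T(k',k)=\hat P(k'-1)\cdots\hat P(k)$. The columns of $\hat P$ sum to one, so $H=\{\mathbf v:\mathbf 1^\top\mathbf v=0\}$ is invariant. Let $\gamma$ be the top Lyapunov exponent on $H$.

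We condition on the initial substates throughout. Let $\mathbf v(k)=T(k,0)\mathbf v(0)$ denote a trajectory with deterministic $\mathbf v(0)\ne0$, and let $\mathcal F_k$ be generated by the weights before time $k$.

**Lemma 1:** Under Assumptions 1 and 2, the following hold.

(a) There is a nondecreasing function $\eta$, with $\sum_k\eta(e^{-\epsilon k})<\infty$ for all $\epsilon>0$, such that every edge $b\to a$ of $G'$ satisfies
$$\Pr\big(|v_a(k+1)|<\delta|v_b(k)|\ \big|\ \mathcal F_k\big)\le\eta(\delta).$$

(b) A.s., no coordinate of $\mathbf v(k)$ vanishes for $k\ge N+1$, and $\min_a|v_a(k)|\ge e^{-o(k)}\|\mathbf v(k)\|$.

(c) If $\ell\in\mathbb R^{2N}$ is nonconstant, then $\ell^\top\mathbf v(N+2)\ne0$ a.s.

*Proof:* (a) Let $\delta\le1/2$ and $v_b(k)\neq0$. Suppose that some actual node $j$ with $a\in S_j$ has $|v_j(k)|\ge\sqrt\delta\,|v_b(k)|$. The density bound for $p_{aj}(k)$ then bounds the probability by $2D\sqrt\delta$. Otherwise $b=a^\beta$, and the event forces $\sum_j|p_{aj}(k)|\ge1/(2\sqrt\delta)$. Both bounds are summable along $\delta=e^{-\epsilon k}$, the second by the logarithmic moment condition.

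(b) Any two nodes of $G'$ are joined by a walk of length exactly $N+1$, since actual nodes have loops. Therefore
$$\Pr\big(|v_a(k)|<\delta^{N+1}\|\mathbf v(k-N-1)\|_\infty\big)\le(N+1)\eta(\delta).$$
Letting $\delta\to0$ and using invertibility proves the first claim. For the second, take $\delta=e^{-\epsilon k}$, apply the Borel–Cantelli lemma, and use $\|\hat P(k)\|\le e^{o(k)}$ a.s.

(c) By connectivity, $\ell$ is nonconstant on some $S_j$. Since $v_j(N+1)\ne0$, the variable $\ell^\top\mathbf v(N+2)$ has a conditional density. ∎

**Theorem 1:** Under Assumptions 1 and 2, the following hold a.s.

1. If $\gamma<0$, then $\limsup_k k^{-1}\log|\hat x_i(k)-\bar x|\le\gamma$ for every $i$.
2. If $\gamma>0$, then all estimates converge exponentially fast to one finite limit, and this limit differs from $\bar x$.

*Proof:* The trajectory $\tilde{\mathbf x}=\mathbf x_1-\bar x\mathbf x_2$ lies in $H$. It is nonzero because $x^\alpha_{i,1}(0)\ne0$ a.s. For each node $a$ of $G'$, put $r_a=[\mathbf x_1]_a/[\mathbf x_2]_a$, so that
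$$r_a-\bar x=\tilde x_a/[\mathbf x_2]_a.\tag{2}$$
Since $\mathbf 1^\top\mathbf x_2=2N$, part 1 follows from Lemma 1(b).

Now let $\gamma>0$. We first verify (F3) on $H$. Every proper subspace of $H$ is annihilated by a nonconstant vector, so Lemma 1(c) excludes invariant finite unions.

For the rank condition, choose a spanning tree of $G$ directed towards a root $o$. Let each other actual node give weight one to its parent, and let $\alpha_o=1$. The resulting matrix $J$ is a limit of invertible matrices in the support. Its power $J^{2N}$ maps $H$ onto the line spanned by $\mathbf e_o-\mathbf e_{o^\beta}$. Hence the second exponent $\gamma'$ on $H$ is smaller than $\gamma$.

The action on $\mathbb R^{2N}/H$ is trivial, and the quotient of $\wedge^2\mathbb R^{2N}$ by $\wedge^2H$ is isomorphic to $H$. By (F2), the top exponent is $\gamma$ on $\mathbb R^{2N}$, and it is $\max(\gamma+\gamma',\gamma)<2\gamma$ on $\wedge^2\mathbb R^{2N}$.

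Apply (F1) to the matrices from time $N+2$ on. The exceptional subspace is independent of $\mathcal F_{N+2}$. It does not contain $H$, so a nonconstant vector annihilates it. By Lemma 1(b) and (c), every coordinate of $\mathbf x_2(k)$ and of $\tilde{\mathbf x}(k)$ therefore has modulus $e^{\gamma k+o(k)}$.

It follows that
$$|r_a-r_b|=\frac{|(\mathbf x_1\wedge\mathbf x_2)_{ab}|}{|[\mathbf x_2]_a[\mathbf x_2]_b|}$$
decays exponentially. So do the increments
$$r_a(k+1)-r_a(k)=\sum_b\frac{\hat P_{ab}(k)[\mathbf x_2(k)]_b}{[\mathbf x_2(k+1)]_a}\big(r_b(k)-r_a(k)\big).$$
Thus all ratios converge exponentially to a common limit. By (2), $|r_a(k)-\bar x|=e^{o(k)}$, so this limit is not $\bar x$. ∎

To determine the sign of $\gamma$ without knowing the digraph, we need to bound the total influence of all past weights on one state. The next lemma does so with no reversibility, laziness or mixing assumption.

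**Lemma 2:** Let $Q$ be any finite column-stochastic matrix, and let $\pi\ge0$ satisfy $Q\pi=\pi$. Define
$$\omega_t(l,b)=\frac12\sum_aQ_{ab}\,\big|[Q^t]_{la}-[Q^{t+1}]_{lb}\big|.$$
Then, for every state $l$ and every $s\in(3/2,2]$,
$$\sum_{t\ge0}\sum_b\pi_b^{3/2}\,\omega_t(l,b)^s\le\frac{\sqrt2}{s-3/2}\,\pi_l^{3/2}.\tag{3}$$

*Proof:* Put $\epsilon=s-3/2$ and $f_t(a)=[Q^t]_{la}$. For fixed $t$ and $b$, let $U$ equal $f_t(a)$ with probability $Q_{ab}$. Its mean is $\mu=f_{t+1}(b)$, and
$$\omega:=\omega_t(l,b)=\mathbb E(U-\mu)_+=\mathbb E(\mu-U)_+\le\mu .$$
Terms with $\mu=0$ do not contribute to (3) and are omitted below.

*One copy of the chain.* The convex function $u^{1+\epsilon}$ has second derivative at least $\epsilon\mu^{\epsilon-1}$ on $(0,\mu]$. Hence
$$\mathbb EU^{1+\epsilon}-\mu^{1+\epsilon}\ge\frac\epsilon2\mu^{\epsilon-1}\mathbb E(\mu-U)_+^2\ge\frac\epsilon2\,\frac{\omega^{2+\epsilon}}\mu .$$
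Multiply by $\pi_b$ and sum over $b$. By stationarity, the left side becomes $\Phi_t-\Phi_{t+1}$, where $\Phi_t=\sum_a\pi_af_t(a)^{1+\epsilon}$. Since $\Phi_0=\pi_l$,
$$\sum_{t,b}\pi_b\,\omega^{2+\epsilon}/\mu\le2\pi_l/\epsilon.\tag{4}$$

*Two independent copies.* We use a separately convex function, as in the theory of bi-martingales [16]. For $u,w\ge0$ let
$$\psi(u,w)=\max(u^{1+\epsilon}w,\ uw^{1+\epsilon}),\qquad \Psi_t=\sum_{a,a'}\pi_a\pi_{a'}\psi\big(f_t(a),f_t(a')\big).$$
Then $\Psi_0=\pi_l^2$, and stationarity gives
$$\Psi_t-\Psi_{t+1}=\sum_{b,b'}\pi_b\pi_{b'}\big[\mathbb E\psi(U,U')-\psi(\mathbb EU,\mathbb EU')\big].$$
Here $U$ and $U'$ are independent and correspond to $b$ and $b'$. Each bracket is nonnegative, by Jensen's inequality in each variable. For $b=b'$ the bracket is at least
$$\mathbb E\psi(U,\mu)-\mu^{2+\epsilon}=\mu\,\mathbb E\big[U(U^\epsilon-\mu^\epsilon)_+\big]\ge\epsilon\mu\,\mathbb E(U-\mu)_+^{1+\epsilon}\ge\epsilon\mu\,\omega^{1+\epsilon}.$$
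We used $u^\epsilon-\mu^\epsilon\ge\epsilon u^{\epsilon-1}(u-\mu)$ for $u\ge\mu$. Keeping only these diagonal terms yields
$$\sum_{t,b}\pi_b^2\,\mu\,\omega^{1+\epsilon}\le\pi_l^2/\epsilon.\tag{5}$$

The summand of (3) is the geometric mean of the summands of (4) and (5). The Cauchy–Schwarz inequality completes the proof. ∎

**Theorem 2:** Suppose that Assumptions 1 and 2 hold and that the means $\mathbb Ep_{aj}$, $a\in S_j$, are finite and positive. Put
$$R_j=\max_{a\in S_j}\frac{p_{aj}}{\mathbb Ep_{aj}}-\min_{a\in S_j}\frac{p_{aj}}{\mathbb Ep_{aj}}.$$
If, for some $s\in(3/2,2]$,
$$\mathbb ER_j^s\le\frac{2s-3}4\quad\text{for every node }j,\tag{6}$$
then $\gamma<0$. Consequently all estimates converge to $\bar x$ exponentially fast, a.s.

*Proof:* The matrix $Q=\mathbb E\hat P$ is column-stochastic and primitive. Let $\pi>0$ be its stationary vector. For $\mathbf v(0)\in H$, variation of constants gives
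$$v_l(k)=[Q^k\mathbf v(0)]_l+\sum_{t=0}^{k-1}\sum_{j\in\mathcal V}v_j(k-1-t)\sum_{a\in S_j}\big(p_{aj}(k-1-t)-Q_{aj}\big)[Q^t]_{la}.$$
The innermost sum equals
$$\sum_a\frac{p_{aj}}{Q_{aj}}\cdot Q_{aj}\big([Q^t]_{la}-[Q^{t+1}]_{lj}\big).$$
The positive parts of the second factors sum to $\omega_t(l,j)$, and so do the negative parts. The modulus of this sum is therefore at most $R_j\,\omega_t(l,j)$.

Ordered by the time $k-1-t$ and then by $j$, the terms of the double sum are martingale differences. The derivative of $|x|^s$ is Hölder continuous with exponent $s-1$ and constant $s2^{2-s}$. Hence
$$|x+y|^s\le|x|^s+s\operatorname{sgn}(x)|x|^{s-1}y+2^{2-s}|y|^s.$$
Applying this term by term gives a bound of von Bahr–Esseen type [17]. With $u_l(k)=\pi_l^{-3/2}\,\mathbb E|v_l(k)|^s$, it reads
$$u_l(k)\le\pi_l^{-3/2}\big|[Q^k\mathbf v(0)]_l\big|^s+\sum_{t=0}^{k-1}\sum_jK_t(l,j)\,u_j(k-1-t),\tag{7}$$
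where
$$K_t(l,j)=2^{2-s}\,\mathbb ER_j^s\,(\pi_j/\pi_l)^{3/2}\,\omega_t(l,j)^s.$$
By (3) and (6), $\sum_{t,j}K_t(l,j)\le2^{3/2-s}<1$ for every $l$.

Both $K_t$ and $Q^k\mathbf v(0)$ decay geometrically. We can therefore choose $\rho,\theta\in(0,1)$ and $C$ such that the first term of (7) is at most $C\rho^k$ and $\sum_{t,j}K_t(l,j)\rho^{-t-1}\le\theta$ for all $l$. Induction gives $u_l(k)\le C\rho^k/(1-\theta)$. Applying this to a basis of $H$ and using Jensen's inequality proves $\gamma<0$. ∎

**Remark 1:** Each node can check (6) from its own weight law. The rate $\gamma$ depends on the digraph, but the condition does not. Under Rule (A), $R_j\le(2\sigma/n_j)\sum_{a\ne j}|\xi_{aj}|$. Hence (6) holds on all digraphs as soon as
$$(2\sigma)^s\,\mathbb E|\xi|^s\le(2s-3)/4.\tag{8}$$

### C. Wrong Consensus Under Normalized Gaussian Weights

**Theorem 3:** Under Assumption 1 and Rule (G), $\gamma\ge\log1.02$. Consequently the nodes a.s. agree on a value different from $\bar x$.

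*Proof:* A Cauchy variable $X$ with location $m$ and scale $c$ satisfies $\mathbb E\log|X|=\frac12\log(m^2+c^2)$. Since $0.9^2+0.43^2<1$,
$$\mathbb E\log|X|\ge\max\big\{\log c,\ \log(0.9c+0.43|m|)\big\}.\tag{9}$$

For each actual node $i$, define the vector $\ell^i$ and the quantity $m_i$ by
$$m_i=(\ell^i)^\top\mathbf v=v_{i^\beta}+\sum_{j:\,i\in S_j}v_j/n_j .$$
Define $N\times N$ matrices by
$$B_{ij}=\mathbf 1_{\{i\in S_j\}}\frac{\sqrt{n_j-1}}{n_j},\qquad C_{ij}=\operatorname{sd}\big(\ell^i|_{S_j}\big).$$
Condition on $\mathcal F_k$ and use (1). Then $v_i(k+1)$ is Cauchy with location $m_i(k)$ and scale $\sum_jB_{ij}|v_j(k)|$. Likewise $m_i(k+1)$ is Cauchy with scale $\sum_jC_{ij}|v_j(k)|$.

Let $\mathbf w=(|v_1|,\dots,|v_N|,|m_1|,\dots,|m_N|)^\top$. By (9),
$$\mathbb E[\log w_a(k+1)\mid\mathcal F_k]\ge\log[W\mathbf w(k)]_a,\qquad W=\begin{bmatrix}0.9B&0.43I\\ C&0\end{bmatrix}.\tag{10}$$

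We next bound the spectral radius $\rho$ of $W$. Column $j$ of $B$ sums to $(n_j-1)^{3/2}/n_j$. This exceeds $1.29$ if $n_j\ge4$, and it exceeds $0.94$ if $n_j=3$.

In the latter case write $S_j=\{j^\beta,j,i\}$. The restrictions of $\ell^j$ and $\ell^i$ to $S_j$ are $(1,\frac13,\theta)$ and $(0,\frac13,\theta')$ with $\theta,\theta'\in[0,\frac13]$. The variance of three numbers is one ninth of the sum of their three squared differences. Thus
$$C_{jj}+C_{ij}\ge\sqrt8/9+1/\sqrt{54}>0.45.$$
So $\mathbf y^\top=(\mathbf 1^\top,\ 0.4\,\mathbf 1^\top)$ satisfies $\mathbf y^\top W\ge1.02\,\mathbf y^\top$, and $\rho\ge1.02$.

The matrix $W$ is irreducible, because $B$ is and $C_{ii}>0$. Let $\mathbf z'$ and $\mathbf z$ be its left and right Perron vectors, scaled so that the numbers $\nu_a=z'_az_a$ sum to one. Then $\nu$ is stationary for the row-stochastic matrix $[W_{ab}z_b/(\rho z_a)]$. Concavity of the logarithm gives the Friedland–Karlin inequality [18]:
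$$\sum_a\nu_a\log[W\mathbf w]_a\ge\log\rho+\sum_a\nu_a\log w_a .$$
Choose $\mathbf v(0)\in H$ with $\mathbf w(0)>0$. By (10), $\mathbb E\sum_a\nu_a\log w_a(k)\ge k\log\rho-O(1)$. Since $w_a(k)\le\|\mathbf v(k)\|_1$, we obtain $\gamma\ge\log\rho$. ∎

### D. Wrong Consensus Without a Moment of Order 3/2

In this subsection the weights follow Rule (A) with $\mathbb E|\xi|^{3/2}=\infty$. Growth in expectation would not imply $\gamma>0$, since it could be caused by rare events. We use long paths to obtain growth in expectation, and then branching to make it typical.

A *block* is a directed path $0\to1\to\cdots\to L$. Its last node, the *hub*, has two out-neighbours, which are the first nodes of a left and a right block. Let $\mathcal T_L$ be the infinite binary tree of blocks. Only out-degrees one and two occur, so $D$ can be chosen independently of $L$. Put $\kappa=1/(8D)$.

Finitely supported trajectories are well defined on $\mathcal T_L$. The proofs of Lemma 1(a) and of the next lemma are local and apply there too.

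**Lemma 3:** Fix actual nodes $j_0,\dots,j_q$ and times $k_0<\dots<k_q$. Call the vectors $\mathbf p_{j_r}(k_r)$, $r<q$, the *pivots*, and put
$$\Gamma_r=\operatorname{osc}\big([T(k_{r+1},k_r+1)]_{j_{r+1},a}:a\in S_{j_r}\big).$$
Conditionally on all weight vectors other than the pivots,
$$\mathbb E\,|v_{j_q}(k_q)|^{-1/2}\le\Big(|v_{j_0}(k_0)|\prod_{r<q}\kappa\Gamma_r\Big)^{-1/2}.$$

*Proof:* A variable $X$ with density at most $d$ satisfies $\mathbb E|X|^{-1/2}\le\sqrt{8d}$. Given everything except the last pivot, $v_{j_q}(k_q)$ is an affine function of that pivot. Its density is at most $D/(|v_{j_{q-1}}(k_{q-1})|\,\Gamma_{q-1})$. No $\Gamma_r$ involves a pivot, so we can integrate out the pivots from last to first. ∎

**Lemma 4:** There are $L$ and $\tau$ for which the gain $Y=|[T(\tau,0)]_{L,0}|$ of a block satisfies $\kappa\,\mathbb EY>1$.

*Proof:* (1) Consider first the infinite path $0\to1\to\cdots$. Let $Q$ be its augmented matrix when all weights of actual nodes equal $1/3$. Put
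$$\zeta(t,y)=p_{y+1,y}(t)-\tfrac13\quad(t,y\ge0),\qquad g(t,y)=[Q^{t-1}(\mathbf e_1-\mathbf e_0)]_y\quad(t,y\ge1).$$
The $\zeta(t,y)$ are independent copies of $\sigma\xi/9$.

For the Markov chain $Q$, the time needed to advance one node has generating function $F(z)=z/(3-z-z^2)$. This law is aperiodic, with mean $4$ and finite positive variance. Let $\Sigma_y$ be a sum of $y$ independent such times. Then
$$g(t,y)=3\big[\Pr(\Sigma_y=t)-\Pr(\Sigma_{y+1}=t)\big]=\frac3{2\pi}\int_{-\pi}^{\pi}e^{-\mathrm it\theta}F(e^{\mathrm i\theta})^y\big(1-F(e^{\mathrm i\theta})\big)\,d\theta .$$
Substitute $\theta=u/\sqrt y$. We have $|F(e^{\mathrm i\theta})|\le e^{-c\theta^2}$ and $1-F(e^{\mathrm i\theta})=-4\mathrm i\theta+O(\theta^2)$. Dominated convergence gives, as $y\to\infty$,
$$y\,g(t,y)-12\,\varphi'\big((t-4y)/\sqrt y\big)\to0\quad\text{uniformly in }t,$$
where $\varphi$ is a centred Gaussian density.

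Thus $|g(t,y)|\ge c'/y$ when $y$ is large and $\sqrt y\le t-4y\le2\sqrt y$. For small $\lambda$, at least $c''\lambda^{-3/2}$ points $z=(t,y)$ therefore have $|g(z)|\ge\lambda$. Since $\mathbb E|\zeta|^{3/2}=\infty$,
$$\sum_z\Pr\big(|g(z)\zeta(z)|\ge4\big)=\mathbb E\,\#\{z:|g(z)|\ge4/|\zeta|\}=\infty .$$
Choose a finite set $Z$ such that, with probability at least $1/2$, some $z\in Z$ has $|g(z)\zeta(z)|\ge4$.

(2) Start at $z_0=(0,0)$. Let $z_r$ be the lexicographically first point of $z_{r-1}+Z$ with $|g(z_r-z_{r-1})\zeta(z_r)|\ge4$, if there is one. Each search stops at the point it finds, and the next search examines only later times. Hence $q$ searches succeed with probability at least $2^{-q}$, independently of $\zeta(z_0)$.

The point $z_q$ has $O(q^2)$ possible values. So there are $\tau$ and $L$ for which the following event $E_q$ has probability at least $c\,2^{-q}/q^2$, with $c>0$ independent of $q$. There is a chain $(0,0)=z_0,\dots,z_q=(\tau-1,L-1)$, strictly increasing in both coordinates, with
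$$|\zeta(z_0)|\prod_{r=1}^q|g(z_r-z_{r-1})\zeta(z_r)|\ge4^q.\tag{11}$$
The event $E_q$ involves only the moduli of the perturbations at nodes $0,\dots,L-1$. It therefore has the same probability in a block of length $L$.

(3) In that block, $[T(\tau,0)]_{L,0}$ is a polynomial of degree at most one in each perturbation. The variable $\zeta(t,y)$ enters $\hat P(t)$ through the matrix $(\mathbf e_{y+1}-\mathbf e_y)\mathbf e_y^\top$. Hence the coefficient of $\prod_{r=0}^q\zeta(z_r)$ is $\prod_{r=1}^qg(z_r-z_{r-1})$.

Condition on the moduli of all perturbations. Their signs are independent and uniform. Multiplying the polynomial by $\prod_r\operatorname{sgn}\zeta(z_r)$ and averaging over the signs isolates this one monomial. By (11), the conditional mean of $Y$ is at least $4^q$ on $E_q$. Therefore $\mathbb EY\ge c\,2^q/q^2$, which exceeds $1/\kappa$ for large $q$. ∎

**Lemma 5:** Take $L$ from Lemma 4, and start a trajectory on $\mathcal T_L$ with unit mass at the first node of the root block. Then a.s. $\sup_{k,h}|v_h(k)|=\infty$, where $h$ ranges over the hubs.

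*Proof:* Fix $A>0$. We show that, given any $\mathcal F_t$, some hub later reaches modulus $A$ with probability at least a positive constant independent of $t$. Lévy's zero–one law then proves the lemma.

(1) Let $M_h$ be the largest $|v_b(t)|$ over the $2L+2$ actual and virtual nodes in the block of $h$. Mass conservation gives $\sum_hM_h\ge1/(2L+2)$. Each of these nodes is joined to $h$ by a walk of length $L+1$. Put $k_0=t+L+1$. By Lemma 1(a), there is a constant $\delta>0$ with
$$\Pr\big(|v_h(k_0)|\ge\delta M_h\mid\mathcal F_t\big)\ge1/2\quad\text{for all }h.$$
The fraction of $\sum_hM_h$ contributed by the hubs where this event occurs lies in $[0,1]$ and has mean at least $1/2$. It is therefore at least $1/4$ with probability at least $1/3$. In that case
$$\sum_h|v_h(k_0)|\ge c_1:=\delta/(8L+8).\tag{12}$$

(2) Choose $b>1$ such that $X=\min(\kappa Y,b)$ has mean greater than one. Let $\Pi_r$ be the product of the first $r$ terms of a sequence of independent copies of $X$. For $\rho>1$, let $\nu$ be the first $r$ with $\Pi_r\ge\rho$. Then
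$$b\rho\ge\mathbb E\,\Pi_{\min(r,\nu)}=1+(\mathbb EX-1)\sum_{i<r}\mathbb E[\Pi_i;\,\nu>i].$$
Hence $\mathbb E[\Pi_r;\nu>r]\to0$. Since $\mathbb E\,\Pi_{\min(r,\nu)}\ge1$, it follows that
$$\Pr(\nu<\infty)\ge1/(b\rho).\tag{13}$$

(3) Put $k_r=k_0+r(\tau+1)$. From each hub $h=h_0$, follow left blocks through hubs $h_1,h_2,\dots$. Let $Y_{h,r}$ be the gain of the block ending at $h_{r+1}$, from time $k_r+1$ to time $k_{r+1}$. Different pairs $(h,r)$ use different blocks or disjoint times. So the $Y_{h,r}$ are independent copies of $Y$, independent of $\mathcal F_{k_0}$.

On the event (12), inequality (13) shows that some pair $(h,q)$ satisfies
$$|v_h(k_0)|\prod_{r<q}\kappa Y_{h,r}\ge4A$$
with probability at least $1-\exp(-\min\{1,c_1/(4Ab)\})$. Select the first such pair in a fixed enumeration. The selection involves no weights at the times $k_0,k_1,\dots$.

The right out-neighbour of $h_r$ cannot reach $h_{r+1}$, so $\Gamma_r\ge Y_{h,r}$. Lemma 3 and Markov's inequality now give $|v_{h_q}(k_q)|\ge A$ with conditional probability at least $1/2$. ∎

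**Theorem 4:** Consider Rule (A) with $\mathbb E|\xi|^{3/2}=\infty$. For every $\sigma>0$ there is a finite strongly connected digraph, with in- and out-degrees at most two, on which $\gamma>0$. On this digraph the nodes a.s. agree on a value different from $\bar x$.

*Proof:* Take $L$ from Lemma 4 and put $A=16/\kappa$. Choose $K\ge L$ so large that the trajectory of Lemma 5 fails to reach modulus $A$ at a hub by time $K$ with probability at most $\kappa^{(L+1)/2}/4$.

(1) *The digraph.* Let $d=K+2$. The hubs are the pairs $(i,w)\in\mathbb Z_d\times\{0,1\}^d$. Join $(i,w)$ to $(i+1,w)$ and to $(i+1,w')$, where $w'$ is $w$ with bit $i$ flipped. Each of these connections is a directed path with $L$ interior nodes.

This subdivided butterfly is strongly connected and has the stated degrees. The nodes reachable from a hub in at most $K+1$ steps form a tree, the same as in $\mathcal T_L$.

(2) *An itinerary.* Start at any hub $j_0$, with $k_0=0$ and $\mathbf v(0)=\mathbf e_{j_0}-\mathbf e_{j_0^\beta}\in H$. Given $(j_r,k_r)$, let $a$ and $a'$ be the left and right out-neighbours of $j_r$. Follow $T(k,k_r+1)\mathbf e_a$ for at most $K$ steps, inspecting only the weight vectors that this trajectory can reach.

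- If some hub reaches modulus $A$, stop at the first such time. Let $(j_{r+1},k_{r+1})$ be this hub and time, with ties broken by a fixed order. Put $Z_r=A$.
- Otherwise, let $j_{r+1}$ be the hub $L$ steps after $a'$, and let $k_{r+1}=k_r+1+L$. Put $Z_r=|[T(k_{r+1},k_r+1)]_{j_{r+1},a'}|$. This is the modulus of a product of $L$ forward weights, which we also inspect.

In either case one of $a,a'$ cannot reach $j_{r+1}$ within $K$ steps. Hence $\Gamma_r\ge Z_r$.

No weight vector is inspected twice, and no pivot is inspected. Indeed, everything inspected in stage $r$ precedes time $k_{r+1}$, except possibly in a failed left search. Such a search uses times up to $k_r+K$ and nodes within $K$ steps of $a$. Up to that time, all subsequent inspections and pivots lie within $K$ steps of $a'$, hence at other nodes.

(3) *Growth.* It follows that the $Z_r$ are i.i.d. Each forward weight $p$ has $\mathbb E|p|^{-1/2}\le\kappa^{-1/2}$, so
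$$\mathbb E(\kappa Z_r)^{-1/2}\le(\kappa A)^{-1/2}+\frac{\kappa^{(L+1)/2}}4\,\kappa^{-(L+1)/2}=\frac12 .$$
It also follows that the event that the first $q$ stages produce a given itinerary does not depend on the pivots of that itinerary. Applying Lemma 3 on each such event and summing gives
$$\mathbb E|v_{j_q}(k_q)|^{-1/2}\le2^{-q}.$$
By Markov's inequality and the Borel–Cantelli lemma, a.s. $|v_{j_q}(k_q)|\ge2^q$ for all large $q$. Since $q\le k_q\le q(K+1)$, we obtain $\gamma\ge(\log2)/(K+1)$. Theorem 1 completes the proof. ∎

### E. Privacy-preserving Performance Analysis Against Honest-but-Curious Nodes

Fix a node $i$ and let $\mathcal A=\mathcal V\setminus\{i\}$. This coalition sees every message, but not the weights of $i$. Write
$$\mathbf y(k)=\big(x^\alpha_{i,1}(k),x^\alpha_{i,2}(k)\big),\qquad \mathbf b(k)=\big(x^\beta_{i,1}(k),x^\beta_{i,2}(k)\big).$$
Because the weights sum to one, the update of node $i$ is equivalent to two conditions:

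- $\mathbf b(k+1)=\alpha_i(k)\mathbf y(k)$.
- The total $\mathbf y+\mathbf b$ changes by the received messages minus the sent messages.

**Theorem 5:** Under Assumptions 1 and 2, a.s. the set $\Delta_i(K)$ contains all but finitely many real numbers, for every $K$.

*Proof:* For $k\ge1$, $\det[\mathbf y(k),\mathbf y(k-1)]$ is a polynomial in the weights. To see that it is nonzero, take $\alpha_i\equiv1$ and $p_{jj}\equiv1$ for $j\ne i$, with all other weights zero. Then $\mathbf y$ alternates between $(x^\alpha_{i,1}(0),0)$ and $(x^\beta_{i,1}(0),2)$, which are linearly independent. Hence a.s. none of these determinants vanishes.

Given $e\in\mathbb R$, put $c_0=0$, and for $k\ge1$ define $c_k,d_k$ by
$$(2e,0)=c_k\mathbf y(k)+d_k\mathbf y(k-1).$$
Each $c_k$ is linear in $e$. For all but finitely many $e$, we therefore have $1+c_k\ne0$ for all $k\le K$. For such $e$, define
$$\mathbf y'(k)=(1+c_k)\mathbf y(k),\qquad \mathbf b'(0)=\mathbf b(0)+(2e,0),\qquad \mathbf b'(k)=\mathbf b(k)+d_k\mathbf y(k-1)\ \ (k\ge1),$$
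$$p'_{ji}(k)=\frac{p_{ji}(k)}{1+c_k}\ \ (j\in N_i^{out}),\qquad \alpha_i'(k)=\frac{\alpha_i(k)+d_{k+1}}{1+c_k}.$$
Choose $p'_{ii}(k)$ so that the weights sum to one.

All messages are unchanged, and $\mathbf b'(k+1)=\alpha'_i(k)\mathbf y'(k)$. The total $\mathbf y'+\mathbf b'$ exceeds the original total by $(2e,0)$ at every time. So this is an admissible execution with initial value $x_i(0)+e$, and it gives $\mathcal A$ the same records. ∎

**Remark 2:** With positive weights for $k\ge1$, the set $\Delta_i(2)$ is already bounded. Indeed, the ratio of the two coordinates of $\mathbf y(2)+\mathbf b(2)$ then lies between $\hat x_i(1)$ and $\hat x_i(2)$. The messages reveal both estimates, and they also reveal $\mathbf y(2)+\mathbf b(2)-(2x_i(0),2)$.

**Remark 3:** Theorem 5 concerns which values are possible, not which are likely. When $\gamma<0$, the coalition still learns $x_i(0)$ in the limit, from $\bar x$. A distributional guarantee, for bounded inputs and a legitimate neighbour, is given in [19].

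## IV. EXAMPLES

We apply the results analytically to three families of weights. Table I collects the outcomes.

*Stable perturbations.* Let $\xi$ in Rule (A) be symmetric stable with index $a\in(0,2]$. By (8) and Theorem 4, a scale $\sigma>0$ that works on all strongly connected digraphs exists if and only if $a>3/2$.

*Shifted Gaussians.* One might try to repair Rule (G) by giving the $g_a$ a large common mean. Writing $\bar g$ for their empirical mean, we have
$$p_{aj}=\frac1{n_j}+\frac{g_a-\bar g}{\sum_bg_b}.$$
The numerators are independent of the denominator, and conditioning on the denominator verifies Assumption 2. The denominator has positive density at zero, so $\mathbb E|p_{aj}|=\infty$. The conclusion of Lemma 4 thus holds with $L=\tau=1$. The rest of Section III-D uses only this conclusion, Assumption 2 and the fact that the laws depend only on the out-degree. Hence every shift fails on some digraph.

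*Centred Gaussians.* A repair that works is to replace division by subtraction:
$$p_{aj}=1/n_j+\tau_j(g_a-\bar g),\qquad 0<\tau_j<n_j^{-1/2},$$
with standard Gaussians $g_a$. Here the second-moment method of [11], [12] suffices. For $a\ne b$ we have $\mathbb E[p_{aj}p_{bj}]=n_j^{-2}-\tau_j^2/n_j>0$. So $\mathbb E[\hat P\otimes\hat P]$ is column-stochastic and has the zero pattern of the primitive matrix $\mathbb E\hat P\otimes\mathbb E\hat P$. For $\mathbf v(0)\in H$, the entries of $\mathbf v(0)\otimes\mathbf v(0)$ sum to zero. Thus $\mathbb E[\mathbf v(k)\otimes\mathbf v(k)]$ decays geometrically, and $\gamma<0$.

**TABLE I.** Almost sure outcome on strongly connected digraphs

| Weights used at every iteration | Outcome |
|---|---|
| Rule (G) | wrong consensus on every digraph |
| Normalized Gaussians with any common mean | wrong consensus on some digraph |
| Rule (A), infinite moment of order $3/2$, any $\sigma$ | wrong consensus on some digraph |
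| Rule (A) satisfying (8) for some $s\in(3/2,2]$ | exact average on every digraph |
| Centred Gaussians with $\tau_j<n_j^{-1/2}$ | exact average on every digraph |

## V. CONCLUSION AND FUTURE WORK

State-decomposition push-sum does not need a phase of positive weights. Under Assumption 2, positive means and the local bound (6) guarantee exact averaging on every strongly connected digraph. For additive symmetric perturbations, no choice of scale gives such a guarantee when the moment of order $3/2$ is infinite. The normalized Gaussian rule, if kept at every iteration, fails on every strongly connected digraph. In these failures the estimates still agree exponentially fast, so agreement alone does not certify the result.

Two cases remain open: perturbations with a finite moment of order $3/2$ but no higher moment, and the boundary $\gamma=0$ of Theorem 1. It would also be of interest to know whether directed rings can replace the digraphs of Theorem 4.
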